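# On the running time of nonnegative unbiased estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $f$-factory turns independent, identically distributed inputs with mean $\lambda$ into a nonnegative unbiased estimator of $f(\lambda)$. For inputs in $[0,\infty)$, Jacob and Thiery conjectured that factories exist only for power series with nonnegative coefficients. We show that the signs of the derivatives of $f$ govern the cost of a factory. Let $f\ge0$ be smooth, with its first $k\ge1$ derivatives nonnegative and the next one negative somewhere. If a factory has finite variance for all square-integrable inputs then, for every $q>2k$, the number of inputs it reads has an infinite $q$th moment for some such input. If $f^{(k)}$ is bounded below by a decaying exponential, we construct a finite-variance factory for which the moment of order $2k$ is finite. Under the same condition we find the critical exponent for other moment assumptions, and the order of the minimax cost for inputs in $[0,b]$ as $b\to\infty$. We also prove the conjecture for fast factories. A function continuous at zero is a power series with nonnegative coefficients if and only if it has a factory with finite variance and exponential running-time tails for every square-integrable input.

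## 1. Introduction

### 1.1. The cost of a sign constraint

Pseudo-marginal algorithms [Andrieu and Roberts (2009)] replace each evaluation of a target density by a nonnegative unbiased estimate. The density is often a known function $f$ of an expectation $\lambda$, and one can only simulate random variables whose mean is $\lambda$. Jacob and Thiery (2015) called an algorithm performing the required conversion an *$f$-factory*. They proved that $f$ must be constant if the inputs range over $\mathbb R$, and nondecreasing if they range over $[0,\infty)$. In the latter case they constructed factories for the class
$$
\mathcal F=\Big\{f:[0,\infty)\to[0,\infty)\ :\ f(x)=\sum_{n\ge0}c_nx^n\text{ with all }c_n\ge0\Big\},
$$
and conjectured that no other function admits one. They also proposed the minimal cost of a factory as a subject for study.

Their necessary condition concerns the sign of one derivative, and their sufficient condition concerns the signs of all derivatives. We show that the conditions in between correspond to levels of cost. Let $Y$ denote the output of a factory and $\tau$ the number of inputs it reads. Suppose that $f$ is smooth, that $f,f',\dots,f^{(k)}$ are nonnegative for some $k\ge1$, and that $f^{(k+1)}$ is negative somewhere. Fix $1<r\le p<\infty$. If $Y\in L^r$ and $\tau\in L^q$ whenever the inputs are in $L^p$, then
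$$
q\le q_k:=\frac{k\,r\,(p-1)}{r-1}. \tag{1.1}
$$
Conversely, $q=q_k$ is attained whenever $f^{(k)}$ is bounded below by a decaying exponential. For $p=r=2$ the critical exponent is $2k$.

The construction shows in passing that the conjecture fails when cost is unrestricted. The lower bound shows that, for $f$ continuous at zero, the conjecture holds among factories with finite variance and exponential tails, which are the properties of the usual Poisson estimator.

Section 1.2 reviews earlier results on cost and Section 1.3 gives examples. Section 2 contains the lower bounds and the characterization of $\mathcal F$. Section 3 constructs factories attaining the bounds, on the half-line and on bounded intervals. Section 4 lists what remains open.

### 1.2. Earlier results on cost

When the inputs are coin tosses, cost is a matter of smoothness. After Keane and O'Brien (1994) settled the existence of Bernoulli factories, Nacu and Peres (2005) showed that exponential tails correspond to real analyticity. Holtz, Nazarov and Peres (2011) characterized noninteger Hölder classes by polynomial tails. Mendo (2019) gave efficient factories for a family of power series that includes fractional powers. Koskela et al. (2025) obtained $[0,1]$-valued estimators of smooth functions with a sample size drawn in advance. In the characterizations by analyticity and by Hölder regularity, the signs of the derivatives play no role.

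Signs play no role for unbounded inputs either, provided that negative outputs are allowed. Every entire function then has an unbiased estimator with a geometric sample size and finite variance for square-integrable inputs [Cesa-Bianchi, Shalev-Shwartz and Shamir (2010), Lemma 1]. Those authors also report a result of Bhandari and Bose (1990) relating the mixed moments $\mathbb E(Y\tau^k)$ to the differentiability of $f$ for Bernoulli inputs. Moka, Kroese and Juneja (2019) and Chopin, Crucinio and Singh (2024) study the efficiency of related signed estimators. The obstruction described here comes from combining large inputs with a sign constraint.

We borrow several ideas. Perturbing the input by a rare large value is the device of Jacob and Thiery (2015); we compare several such perturbations at once. The analyticity step in Theorem 2.2 is the argument of Nacu and Peres (2005). Lemma 3.1 uses the stationary-excess distribution of renewal theory, which Massey and Whitt (1993) used in a Taylor formula for $\mathbb E f(X)$ rather than $f(\mathbb EX)$. Lemma 3.2 is in the spirit of the positive approximation results of Lorentz (1963) and Holtz, Nazarov and Peres (2011), and its last step is a randomized sum as in McLeish (2011) and Rhee and Glynn (2015). We prove that lemma in full because we need it for functions of arbitrary growth at an endpoint.

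### 1.3. Examples

Take $p=r=2$. The polynomial $f(x)=x-x^2+x^3$ has the unbiased estimator $X_1-X_1X_2+X_1X_2X_3$, which has finite variance and reads three inputs. Since $f'\ge2/3$ and $f''(0)<0$, we have $k=1$. A nonnegative estimator with finite variance therefore exists, and it can have $\mathbb E\tau^2<\infty$ for all square-integrable inputs. No higher moment can be guaranteed. The same holds for $\log(1+x)$, $x/(1+x)$ and $1-e^{-x}$.

For $f(x)=x^\alpha$ with noninteger $\alpha>0$, the critical exponent is $2\lceil\alpha\rceil$ (Theorem 3.2). For the square root it is attained as follows. Read $X_1$ and return $0$ if $X_1=0$. Otherwise put $T=V^2X_1$, with $V$ uniform on $(0,1)$. Read further inputs, marking each input $X$ with probability $\min(X/T,1)$, and let $G$ be the number read up to and including the first mark. Return
$$
Y=\sqrt{X_1}\,\prod_{i=1}^{G-1}\Big(1+\frac1{2i}\Big). \tag{1.2}
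$$

## 2. Lower bounds on the running time

### 2.1. Factories and the order of a function

Throughout, $\mathcal X$ is $[0,\infty)$ or $[0,b]$; the default is $[0,\infty)$. Other half-lines reduce to this one by translation and reflection. Let $\mathcal M_p$ be the set of distributions on $[0,\infty)$ with a finite $p$th moment, and $\mathcal M_p(B)$ the subset on which that moment is at most $B$. The mean of $\mu$ is written $m(\mu)$. The letters $c,C$ denote positive constants that may change between occurrences.

An algorithm has access to auxiliary randomness and to inputs $X_1,X_2,\dots$, which are i.i.d. with law $\mu$ under $\mathbb P_\mu$. It reads $\tau$ inputs, where $\tau$ is a stopping time, and returns a measurable function $Y\ge0$ of those inputs and of the auxiliary randomness.

**Definition 2.1** [Jacob and Thiery (2015)]. An algorithm is an *$f$-factory on $\mathcal X$* if $\mathbb P_\mu(\tau<\infty)=1$ and $\mathbb E_\mu Y=f(m(\mu))$ for every $\mu\in\mathcal M_1$ supported in $\mathcal X$.

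**Definition 2.2.** The *order* of a nonnegative $f\in C^\infty([0,\infty))$ is the supremum of the integers $k$ such that $f,f',\dots,f^{(k)}$ are nonnegative on $[0,\infty)$.

We use Bernstein's theorem on absolutely monotone functions [Widder (1941), Chapter IV]. It states that if $f$ is continuous on $[0,\infty)$ and has nonnegative derivatives of all orders $k\ge0$ on $(0,\infty)$, then $f\in\mathcal F$. Thus $\mathcal F$ consists of the functions of infinite order.

All our lower bounds concern the contribution of long runs to the expected output,
$$
R_n(\mu)=\mathbb E_\mu(Y1_{\tau>n}).
$$
By Hölder's inequality, for $r>1$,
$$
R_n(\mu)\le(\mathbb E_\mu Y^r)^{1/r}\,\mathbb P_\mu(\tau>n)^{1-1/r}. \tag{2.1}
$$
Averaging $Y1_{\tau\le n}$ over the auxiliary randomness gives a function $\Psi_n\ge0$ of the first $n$ inputs. It does not depend on $\mu$, and
$$
f(m(\mu))-R_n(\mu)=\int\Psi_n\,d\mu^{\otimes n}. \tag{2.2}
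$$

### 2.2. Rare large inputs

The idea is to raise the mean by about $h$ using an atom at a large multiple of $n$. Up to a slowly varying factor, the right side of (2.2) is then a polynomial in $h$ with nonnegative coefficients. Such a polynomial cannot both stay below a function with a negative $(k+1)$th derivative and agree with it to order $k$. The difference must be supplied by runs longer than $n$.

**Lemma 2.1.** *Let $k\ge0$ and $\lambda>0$. Suppose that $f$ is $C^{k+1}$ near $\lambda$ and that $f^{(k+1)}(\lambda)<0$. There are constants $L\ge1$, $n_0\ge1$ and $v_0,c>0$, depending only on $f,k,\lambda$, with the following property. Let $\nu$ be a law on $\mathcal X$ with mean $\lambda$, let $n\ge n_0$ satisfy $\lambda+Ln\in\mathcal X$, and put*
$$
\nu_h=\frac{Ln\,\nu+h\,\delta_{\lambda+Ln}}{Ln+h},\qquad h\ge0.
$$
*Then every $f$-factory on $\mathcal X$ satisfies*
$$
\max_{0\le i\le k}R_n(\nu_{iv})\ge c\,v^k\qquad\text{for }0<v\le v_0.
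$$

*Proof.* As $L\to\infty$, the $(k+1)$th derivative of $F(h)=e^{h/L}f(\lambda+h)$ at zero tends to $f^{(k+1)}(\lambda)$. Fix $L\ge1$ for which it is negative. Choose $h_0\in(0,1]$ and $\eta>0$ such that $F^{(k+1)}\le-2\eta$ on $[0,h_0]$. Define
$$
F_n(h)=\Big(1+\frac h{Ln}\Big)^nf(m(\nu_h))=\Big(1+\frac h{Ln}\Big)^nf\Big(\lambda+\frac{h}{1+h/(Ln)}\Big).
$$
These functions do not depend on $\nu$ or on the factory, and they converge to $F$ in $C^{k+1}([0,h_0])$. Choose $n_0$ so that $F_n^{(k+1)}\le-\eta$ on $[0,h_0]$ for $n\ge n_0$.

The function
$$
P(h)=\int\Psi_n\,d\Big(\nu+\frac h{Ln}\delta_{\lambda+Ln}\Big)^{\otimes n}
$$
is a polynomial with nonnegative coefficients, which are finite because $P\le F_n$ by (2.2). The same identity shows that $D=F_n-P$ equals $(1+h/(Ln))^nR_n(\nu_h)$. Hence, on $[0,h_0]$,
$$
0\le D(h)\le e\,R_n(\nu_h),\qquad D^{(k+1)}(h)\le-\eta.
$$

Let $v_0=h_0/(2k+2)$ and $0<v\le v_0$. The divided difference of $D$ at the nodes $0,v,\dots,kv,h_0$ equals a value of $D^{(k+1)}/(k+1)!$. Therefore
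$$
-\frac{\eta}{(k+1)!}\ \ge\ \frac{D(h_0)}{\prod_{i=0}^k(h_0-iv)}-\sum_{i=0}^k\frac{(-1)^{k-i}D(iv)}{(h_0-iv)\,i!\,(k-i)!\,v^k}\ \ge\ -\frac{2^{k+1}}{h_0\,k!\,v^k}\max_{0\le i\le k}D(iv),
$$
where we used $D(h_0)\ge0$ and $h_0-iv\ge h_0/2$. The claim follows with $c=\eta h_0/(e(k+1)2^{k+1})$. $\square$

For $k=0$ on the half-line, the conclusion contradicts $R_n(\nu)\to0$. This recovers, for $C^1$ functions, the monotonicity condition of Jacob and Thiery (2015).

The unfavourable law in Lemma 2.1 changes with $n$. A category argument produces a single law. Let $w:[0,\infty)\to[1,\infty)$ be nondecreasing, with $w(x)/x\to\infty$. The set $\mathcal P_w$ of laws with $\int w\,d\mu<\infty$ is complete for the metric
$$
d_w(\mu,\nu)=\int w\,d|\mu-\nu|,
$$
and the mean is continuous on it.

**Lemma 2.2.** *Let $k\ge0$, and let $f$ be $C^{k+1}$ with $f^{(k+1)}<0$ on a nonempty open interval $J\subset(0,\infty)$. Let $a_n>0$ satisfy $a_n(w(Ln)/n)^k\to0$ for every $L\ge1$. Then, for every $f$-factory on $[0,\infty)$, the set*
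$$
\{\mu\in\mathcal P_w:\ m(\mu)\in J,\ R_n(\mu)=O(a_n)\}
$$
*is meagre. In particular, some $\mu\in\mathcal P_w$ with mean in $J$ has $\sup_nR_n(\mu)/a_n=\infty$.*

*Proof.* The functional $R_n$ is the supremum over $j$ of $\mathbb E_\mu(\min(Y,j)1_{n<\tau\le j})$. Each of these expectations is continuous in total variation, so $R_n$ is lower semicontinuous for $d_w$. The sets
$$
E_j=\{\mu\in\mathcal P_w:\ R_n(\mu)\le ja_n\text{ for all }n\ge1\}
$$
are therefore closed. It suffices to show that none of them contains a ball centred at a law $\nu$ with mean $\lambda\in J$.

Suppose that $E_j$ contains such a ball, of radius $\rho$. With the notation of Lemma 2.1, for large $n$,
$$
d_w(\nu_h,\nu)\le\frac h{Ln}\Big(w(\lambda+Ln)+\int w\,d\nu\Big)\le\frac{2h\,w(2Ln)}{n}.
$$
Take $v=\rho n/(4(k+1)w(2Ln))$, which tends to zero. Then $\nu_0,\nu_v,\dots,\nu_{kv}$ belong to the ball, and Lemma 2.1 gives $cv^k\le ja_n$ for all large $n$. This contradicts the assumption on $a_n$. The last assertion follows from Baire's theorem, since $\{m(\mu)\in J\}$ is open and nonempty. $\square$

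**Theorem 2.1.** *Let $k\ge0$ and $p,r\in(1,\infty)$. Let $f$ be $C^{k+1}$ with $f^{(k+1)}<0$ on a nonempty open interval $J\subset(0,\infty)$, and let $q>q_k$, with $q_k$ as in (1.1). For every $f$-factory on $[0,\infty)$ there is a law $\mu\in\mathcal M_p$ with mean in $J$ such that*
$$
\mathbb E_\mu Y^r+\mathbb E_\mu\tau^q=\infty.
$$
*The laws with mean in $J$ for which this sum is finite form a meagre subset of $\mathcal M_p=\mathcal P_w$, where $w(x)=(1+x)^p$.*

*Proof.* If the sum is finite, then (2.1) and Markov's inequality give $R_n(\mu)=O(a_n)$ with $a_n=n^{-q(1-1/r)}$. Since $q(1-1/r)>k(p-1)$, Lemma 2.2 applies. $\square$

The theorem applies to every smooth function of finite order $k$. It does not assume that the moments are bounded uniformly in $\mu$.

### 2.3. Fast factories

We can now describe $\mathcal F$ in terms of cost, without assuming any differentiability of $f$.

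**Theorem 2.2.** *Let $f:[0,\infty)\to[0,\infty)$ be continuous at zero, and fix $\sigma\in(0,1)$. The following are equivalent.*

(a) *$f\in\mathcal F$.*

(b) *There is an $f$-factory such that, for each $\mu\in\mathcal M_2$, we have $\mathbb E_\mu Y^2<\infty$ and $\mathbb E_\mu e^{\theta\tau}<\infty$ for some $\theta=\theta(\mu)>0$.*

(c) *There is an $f$-factory having these two properties for each $\mu$ with $\int\exp(x^\sigma)\,d\mu<\infty$.*

(d) *For every $q>0$ there is an $f$-factory for which $\mathbb E_\mu Y^2+\mathbb E_\mu\tau^q$ is bounded on each $\mathcal M_2(B)$.*

*Proof.* Assume (a), with $f(x)=\sum c_nx^n$. The standard estimator draws $N$ with $\mathbb P(N=n)=2^{-n-1}$, $n\ge0$, and returns $2^{N+1}c_NX_1\cdots X_N$. Its second moment on $\mathcal M_2(B)$ is at most $\sum2^{n+1}c_n^2B^n$, which is finite because $f$ is entire. This gives (b) and (d), and clearly (b) implies (c).

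Assume (c). We first show that $f$ is analytic at each $\lambda>0$. Applying the factory to $(1-z)\delta_0+z\delta_{2\lambda}$ gives
$$
f(2\lambda z)=\sum_{n\ge0}\sum_{i=0}^nc_{n,i}\,z^i(1-z)^{n-i},\qquad0\le z\le1,
$$
where $c_{n,i}\ge0$ and the $n$th inner sum is $\mathbb E(Y1_{\tau=n})$. At $z=1/2$, the Cauchy–Schwarz inequality gives
$$
\sum_{n,i}c_{n,i}2^{-n}e^{\theta n/2}=\mathbb E(Ye^{\theta\tau/2})<\infty.
$$
The series thus converges uniformly on the complex neighbourhood $\{|z|,|1-z|<e^{\theta/2}/2\}$ of $1/2$, which proves analyticity.

Suppose now that $f^{(k+1)}$ is negative somewhere in $(0,\infty)$, for some $k\ge0$. Lemma 2.2 applies with $w(x)=\exp(x^\sigma)$ and $a_n=\exp(-n^{(1+\sigma)/2})$. But (c) and (2.1) make $R_n(\mu)$ decay exponentially for every $\mu\in\mathcal P_w$, a contradiction. Bernstein's theorem gives (a).

Finally assume (d). By (2.1), $R_n\to0$ uniformly over the laws on $\{0,b\}$, for each $b>0$. By (2.2), $f$ is then a uniform limit of polynomials on $[0,b]$, so it is continuous. For $0<\varepsilon<1$, let $\rho_\varepsilon$ be a smooth probability density with compact support in $(0,\varepsilon)$, and put
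$$
f_\varepsilon(x)=\int f(x+y)\rho_\varepsilon(y)\,dy.
$$
Draw one value from $\rho_\varepsilon$ and add it to every input. This turns an $f$-factory into an $f_\varepsilon$-factory, and shows that the smooth function $f_\varepsilon$ also satisfies (d). By Theorem 2.1 its order is infinite, so $f_\varepsilon\in\mathcal F$.

The entire extensions satisfy $|f_\varepsilon(z)|\le f_\varepsilon(|z|)$, and $f_\varepsilon\to f$ locally uniformly on $[0,\infty)$. By Montel's theorem a subsequence converges locally uniformly on $\mathbb C$. Its limit extends $f$ and has nonnegative Taylor coefficients, which gives (a). $\square$

Continuity at zero cannot be dropped. Return $0$ if $X_1=0$, and otherwise return the number of further inputs needed to see another positive value. This is a factory for $1_{x>0}$ that satisfies (b). We show in Section 3.1 that $\sigma$ cannot be taken equal to $1$.

### 2.4. A bound at every input distribution

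Theorem 2.1 allows a meagre set of exceptional laws. When $f$ falls below its tangent to the right of the mean, a bound holds at every law, even for a factory tuned to that law.

**Theorem 2.3.** *Let $f$ be differentiable at $\lambda>0$, and suppose that $f(\lambda+H)<f(\lambda)+Hf'(\lambda)$ for some $H>0$. There are $c,L>0$ such that, for every $f$-factory on $[0,\infty)$ and every law $\mu$ with mean $\lambda$,*
$$
R_n(\mu)\ge c\,\mathbb E_\mu(X_11_{X_1>Ln})\qquad\text{for all large }n.
$$
*Consequently, if $\mathbb E_\mu Y^2$ and $\mathbb E_\mu\tau^q$ are finite for some $q>0$, then $\mu\in\mathcal M_{1+q/2}$.*

*Proof.* The existence of a factory makes $f$ nondecreasing [Jacob and Thiery (2015), Lemma 3.1]. Choose $L,\eta>0$ such that
$$
e^{H/L}f(\lambda+H)\le f(\lambda)+Hf'(\lambda)-\eta.
$$
Let $\mu^+$ be the restriction of $\mu$ to $(Ln,\infty)$, with mass $\varepsilon$ and first moment $v$. We may assume $v>0$. Note that $\varepsilon\le v/(Ln)$, and that $v\to0$ as $n\to\infty$.

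For $h\ge-v$ put
$$
P(h)=\int\Psi_n\,d\big(\mu+(h/v)\mu^+\big)^{\otimes n}.
$$
This is a polynomial in $h+v$ with nonnegative coefficients, so it is convex. Normalizing the measure and applying (2.2) gives
$$
P(h)\le(1+h\varepsilon/v)^nf\Big(\frac{\lambda+h}{1+h\varepsilon/v}\Big).
$$
In particular,
$$
P(-v)\le f(\lambda)-vf'(\lambda)+o(v),\qquad P(H)\le f(\lambda)+Hf'(\lambda)-\eta.
$$
By convexity,
$$
f(\lambda)-R_n(\mu)=P(0)\le\frac{HP(-v)+vP(H)}{H+v}\le f(\lambda)-\frac{\eta v}{H+v}+o(v).
$$
The first claim follows with $c=\eta/(2H)$. For the second, multiply it by $n^{q/2-1}$, sum over $n$, and use
$$
\sum_{n\ge1}n^{q/2-1}R_n(\mu)\le C\,\mathbb E_\mu(Y\tau^{q/2})\le C(\mathbb E_\mu Y^2\,\mathbb E_\mu\tau^q)^{1/2}.\qquad\square
$$

## 3. Factories attaining the bounds

### 3.1. Reduction to coin tosses

The term $v^k$ in Lemma 2.1 suggests that a good factory should run for a long time only after seeing $k$ large inputs. The following identity makes this possible. For $\mu\in\mathcal M_1$, let
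$$
u(t)=\mathbb E_\mu\min(X_1,t).
$$
For $k\ge1$, take independent uniform variables $U_1,\dots,U_k$ on $(0,1)$, independent of the inputs, and set
$$
W=X_1\cdots X_k,\qquad M=\min_{i\le k}X_i,\qquad T=\min_{i\le k}U_iX_i.
$$

**Lemma 3.1.** *If $\mu$ has mean $\lambda$, then for every measurable $g\ge0$,*
$$
\mathbb E_\mu\big(W\,g(u(T))\big)=k\int_0^\lambda(\lambda-y)^{k-1}g(y)\,dy,
$$
*where the integrand on the left is zero when $W=0$.*

*Proof.* The case $\lambda=0$ is trivial. Otherwise, change the probability measure by the density $W/\lambda^k$. Since
$$
\mathbb E_\mu(X_11_{U_1X_1\le t})=u(t),
$$
the variables $U_iX_i$ become independent with the continuous distribution function $u/\lambda$. Hence $u(T)/\lambda$ is the minimum of $k$ independent uniform variables, and has density $k(1-y)^{k-1}$ on $(0,1)$. $\square$

If $f$ is smooth on $[0,\infty)$ and $f^{(k)}\ge0$, Taylor's formula becomes
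$$
f(\lambda)=\sum_{i=0}^{k-1}\frac{f^{(i)}(0)}{i!}\lambda^i+\frac1{k!}\,\mathbb E_\mu\big(W f^{(k)}(u(T))\big). \tag{3.1}
$$
Given $T>0$, the quantity $u(T)$ is the mean of a bounded variable, and it can be encoded in a coin. Read a Poisson$(T)$ number of fresh inputs, and mark each input $X$ independently with probability $\min(X/T,1)$. Declare heads if there is at least one mark. The number of marks is Poisson$(u(T))$, so this *$T$-coin* shows heads with probability $1-e^{-u(T)}$.

For $f(x)=1-e^{-x}$ and $k=1$, this already gives a factory: return $X_1$ if it is positive and one $T$-coin shows tails, and return $0$ otherwise. It satisfies $Y\le X_1$ and $\mathbb E_\mu2^\tau\le2\,\mathbb E_\mu e^{X_1}$. Thus Theorem 2.2 fails for $\sigma=1$.

For general $f$ we need an estimator based on coin tosses.

**Lemma 3.2.** *Let $g\in C^\infty([0,1))$ satisfy $\inf g>0$, and let $\kappa\ge1$ be an integer. There is an algorithm that draws an integer $N$ with $\mathbb EN^\kappa<\infty$, then tosses $N$ coins with unknown heads probability $z\in[0,1)$, and returns $Z\ge0$ such that*
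$$
\mathbb E_zZ=g(z),\qquad\sup_{0\le z\le z_0}\mathbb E_zZ^\kappa<\infty\quad\text{for every }z_0<1.
$$

*Proof.* Put $d=2\kappa+2$. We first estimate a single bump function, up to a small known additive constant, and then sum such estimators.

*One bump.* Let $\phi\ge0$ be smooth on $\mathbb R$, with compact support in $[a,1)$ for some $a<1$. Write
$$
\psi(x)=\phi(x)^d=\int\widehat\psi(\xi)e^{\mathrm i\xi x}\,d\xi.
$$
The function $\widehat\psi$ decays faster than any power. We claim that, for each $t\ge4$, there is an estimator $Z_t\ge0$ using a number $N_t^*$ of tosses drawn in advance, such that for all $z\in[0,1]$,
$$
\begin{gathered}
\mathbb E_zZ_t=\psi(z)+\delta_t,\qquad0\le\delta_t\le Ct^{-d/2},\qquad\mathbb E(N_t^*)^\kappa\le Ct^\kappa,\\
\|Z_t\|_\kappa\le C\,\mathbb P\big(\mathrm{Poisson}(tz)\ge ta\big)^{1/\kappa}+Ct^{-d/2}.
\end{gathered}\tag{3.2}
$$
Here $\delta_t$ does not depend on $z$, and the constants depend only on $\phi$ and $\kappa$.

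For $s>0$, let $K_s$ be the number of heads in $N_s\sim\mathrm{Poisson}(s)$ tosses. Then $K_s$ is Poisson$(sz)$, and
$$
\mathbb E_z(1+\mathrm i\xi/s)^{K_s}=e^{\mathrm i\xi z}. \tag{3.3}
$$

*Low frequencies.* Put $x=K_t/t$ and
$$
S=\int_{|\xi|\le\sqrt t/2}\widehat\psi(\xi)(1+\mathrm i\xi/t)^{K_t}\,d\xi,
$$
which is real by symmetry. For complex $|\xi|\le\sqrt t$ we have $|t\log(1+\mathrm i\xi/t)-\mathrm i\xi|\le1$. Cauchy's estimates therefore give
$$
(1+\mathrm i\xi/t)^{K_t}=e^{\mathrm i\xi x}\sum_{j\ge0}b_j\xi^j,\qquad b_0=1,\quad|b_j|\le e^xt^{-j/2}.
$$
For $|\xi|\le\sqrt t/2$, the terms with $j\ge d$ sum to at most $2e^x|\xi|^dt^{-d/2}$ in modulus. In the terms with $j<d$, extending the integral to $\mathbb R$ causes an error of at most $Ce^xt^{-d/2}$. Hence
$$
\Big|S-\sum_{j<d}b_j\,\mathrm i^{-j}\psi^{(j)}(x)\Big|\le Ce^xt^{-d/2}.
$$
Since $\psi=\phi^d$, we have $|\psi^{(j)}|\le C\phi^{d-j}$ for $j<d$. With the convention $0^0=1$, we obtain
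$$
|S-\phi(x)^d|\le C_0e^x\sum_{j=1}^dt^{-j/2}\phi(x)^{d-j}. \tag{3.4}
$$

If $\phi(x)\sqrt t\ge\max(1,eC_0d)$, then $x<1$ and the right side of (3.4) is at most $\phi(x)^d$, so $S\ge0$. Otherwise that right side is at most $Ce^xt^{-d/2}$. In all cases, for a suitable constant $C_1$,
$$
-C_1t^{-d/2}e^x\le S\le C_1\big(1_{x\ge a}+t^{-d/2}e^x\big).
$$
As $K_t\le N_t$, the variable
$$
Z'=S+C_1t^{-d/2}e^{N_t/t}
$$
is nonnegative. The law of the added term does not depend on $z$, and $\mathbb Ee^{\kappa N_t/t}\le\exp(e^\kappa-1)$.

*High frequencies.* Draw $\xi$ from the density $\rho$ proportional to $|\xi|^{-d}$ on $\{|\xi|>\sqrt t/2\}$. On that set $|\widehat\psi|/\rho\le Ct^{-d/2}$, and $\mathbb E|\xi|^{2\kappa}\le Ct^\kappa$. Put $s=\xi^2\ge1$ and, using new tosses, define
$$
Z''=\frac{\operatorname{Re}\{\widehat\psi(\xi)(1+\mathrm i\xi/s)^{K_s}\}+|\widehat\psi(\xi)|(1+1/s)^{N_s}}{\rho(\xi)}.
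$$
This is nonnegative because $|1+\mathrm i\xi/s|^2=1+1/s$. Given $\xi$, the variable $(1+1/s)^{N_s}$ has mean $e$ and $\kappa$th moment at most $\exp(2^\kappa-1)$. Thus $\|Z''\|_\kappa\le Ct^{-d/2}$ and, by (3.3),
$$
\mathbb E_zZ''=\int_{|\xi|>\sqrt t/2}\widehat\psi(\xi)e^{\mathrm i\xi z}\,d\xi+e\int_{|\xi|>\sqrt t/2}|\widehat\psi(\xi)|\,d\xi.
$$
The estimator $Z_t=Z'+Z''$ satisfies (3.2).

*Summing the bumps.* After rescaling, assume $g\ge2$. Extend $g$ smoothly to an interval $(-\eta,1)$ on which $g>1$. Choose smooth functions $\chi_j\ge0$, $j\ge1$, with compact supports in $[a_j,1)$, where $a_j<1$ and $a_j\to1$, such that $\chi=\sum_j\chi_j^d$ is positive on $[-\eta,1)$. Let $\zeta\ge0$ be smooth, equal to $1$ on $[0,\infty)$ and to $0$ on $(-\infty,-\eta/2]$. The functions
$$
\phi_j=\zeta\chi_j\big((g-1)/\chi\big)^{1/d},
$$
extended by zero, are bumps of the type just considered, and $g=1+\sum_j\phi_j^d$ on $[0,1)$.

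Apply (3.2) to $\phi_j$. Uniformly over $0\le z\le2a_j-1$, the Poisson probability there decays exponentially in $t$. Since $d/2=\kappa+1$, a sufficiently large $t=t_j$ gives an estimator $Z^{(j)}$, a constant $\delta^{(j)}$ and a number of tosses $N^{(j)}$ such that
$$
\delta^{(j)}\le2^{-j},\qquad\|Z^{(j)}\|_\kappa\le\pi_j:=\frac{2^{-j}}{1+\mathbb E(N^{(j)})^\kappa}\quad\text{for }0\le z\le2a_j-1.
$$
With probability $\pi_j$, run the $j$th estimator and return
$$
Z=1-\sum_{i\ge1}\delta^{(i)}+Z^{(j)}/\pi_j.
$$
With the remaining probability, return $1-\sum_i\delta^{(i)}$ without tossing.

Then $Z\ge0$, $\mathbb E_zZ=g(z)$ and $\mathbb EN^\kappa\le1$. Each ratio $\|Z^{(j)}\|_\kappa/\pi_j$ is bounded in $z$, and on $[0,z_0]$ all but finitely many of these ratios are at most $1$. This bounds $\mathbb E_zZ^\kappa$ on $[0,z_0]$. $\square$

### 3.2. Inputs in $[0,\infty)$

We impose the following condition: for some $c>0$ and some integer $\ell\ge0$,
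$$
f^{(k)}(x)\ge c\,e^{-\ell x}\qquad\text{for all }x\ge0. \tag{3.5}
$$
In the variable $z=1-e^{-x}$, this is a polynomial lower bound of the kind familiar from Keane and O'Brien (1994). No upper bound is placed on the growth of $f$ or of its derivatives.

**Theorem 3.1.** *Let $f\in C^\infty([0,\infty))$ be nonnegative, of finite order $k\ge1$, and satisfy (3.5). Let $1<r\le p<\infty$ and $q>0$. There is an $f$-factory on $[0,\infty)$ with*
$$
\mathbb E_\mu Y^r+\mathbb E_\mu\tau^q<\infty\qquad\text{for all }\mu\in\mathcal M_p \tag{3.6}
$$
*if and only if $q\le kr(p-1)/(r-1)$. In that case the factory can be chosen so that the left side of (3.6) is bounded on every $\mathcal M_p(B)$.*

*Proof.* Necessity follows from Theorem 2.1. For sufficiency, apply Lemma 3.2, with an integer $\kappa\ge\max(r,q)$, to
$$
g(z)=(1-z)^{-\ell}f^{(k)}\big(-\log(1-z)\big)\ge c.
$$
Given $T>0$, run the resulting algorithm on $T$-coins. Multiply its output by the indicator that $\ell$ further $T$-coins all show tails, and call the product $\widetilde Z$. Conditionally on $(X_i,U_i)_{i\le k}$, its mean is $f^{(k)}(u(T))$.

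The factory first reads $X_1,\dots,X_k$. It sets
$$
\gamma=\frac{k(p-r)}{r-1},\qquad\pi=(1+M)^{-\gamma},
$$
and draws $I\sim\mathrm{Bernoulli}(\pi)$. It generates $\widetilde Z$ only if $I=1$ and $M>0$, and otherwise puts $\widetilde Z=0$. It returns
$$
Y=\sum_{i=0}^{k-1}\frac{f^{(i)}(0)}{i!}X_1\cdots X_i+\frac{W\widetilde Z}{k!\,\pi}.
$$
For every $\mu\in\mathcal M_1$ the algorithm terminates almost surely. Its output is nonnegative, and it is unbiased by (3.1).

Let $\mu\in\mathcal M_p(B)$. The heads probability of a $T$-coin is at most $1-\exp(-B^{1/p})$, whatever the value of $T$. When $\widetilde Z$ is generated, its conditional $r$th moment is therefore bounded by a constant. Since
$$
W^r\pi^{1-r}=W^r(1+M)^{k(p-r)}\le\prod_{i=1}^k(1+X_i)^p,
$$
we obtain $\mathbb E_\mu Y^r\le C\{\mathbb E_\mu(1+X_1)^p\}^k$, with $C$ independent of $\mu\in\mathcal M_p(B)$.

Given $N$ and $T$, generating $\widetilde Z$ uses a Poisson$((N+\ell)T)$ number of inputs. Now $T\le M$, the variable $N$ is independent of the first $k$ inputs, and $\mathbb EN^q<\infty$. Hence
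$$
\mathbb E_\mu\tau^q\le C+C\,\mathbb E_\mu(1+M)^{q-\gamma}=C+C\,\mathbb E_\mu(1+M)^{kp+q-q_k}, \tag{3.7}
$$
where we used $q_k=kp+\gamma$. For $q\le q_k$, the last expectation is at most $\{\mathbb E_\mu(1+X_1)^p\}^k$. $\square$

For strictly concave functions, the construction succeeds at every law at which any factory could.

**Corollary 3.1.** *Let $f\in C^\infty([0,\infty))$ be nonnegative and strictly concave, and satisfy (3.5) with $k=1$. Let $q\ge2$ and $\mu\in\mathcal M_1$. Some $f$-factory has $\mathbb E_\mu Y^2+\mathbb E_\mu\tau^q<\infty$ if and only if $\mu\in\mathcal M_{1+q/2}$. A single factory works for all such $\mu$.*

*Proof.* Apply Theorem 3.1 with $r=2$ and $p=1+q/2$. The converse follows from Theorem 2.3 if $m(\mu)>0$, and is trivial if $\mu=\delta_0$. $\square$

Fractional powers are not smooth at zero, but for them Lemma 3.2 can be replaced by an explicit formula.

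**Theorem 3.2.** *Let $f(x)=x^\alpha$, where $\alpha>0$ is not an integer, and put $k=\lceil\alpha\rceil$. For $1<r\le p<\infty$ and $q>0$, an $f$-factory satisfying (3.6) exists if and only if $q\le q_k$.*

*Proof.* Since $f^{(k+1)}<0$ on $(0,\infty)$, Theorem 2.1 gives necessity. Put $\beta=k-\alpha\in(0,1)$. Lemma 3.1 and the beta integral give
$$
\lambda^\alpha=\binom\alpha k\,\mathbb E_\mu\big(W\,u(T)^{-\beta}\big).
$$

Given $T>0$, mark fresh inputs as before, and let $G$ be the index of the first mark. It is geometric with success probability $s=u(T)/T$. Define
$$
\omega(n)=\prod_{i=1}^{n-1}(1+\beta/i)\le(en)^\beta.
$$
The binomial series gives $\mathbb E\,\omega(G)=s^{-\beta}$, and $\mathbb EG^a\le C_as^{-a}$ for every $a>0$. Thus $T^{-\beta}\omega(G)$ has conditional mean $u(T)^{-\beta}$ and conditional $r$th moment at most $Cu(T)^{-\beta r}$.

To control small values of $T$, draw the $U_i$ from the density $(1-\beta)y^{-\beta}$ on $(0,1)$ and reweight. With $I$ and $\pi$ as in the proof of Theorem 3.1, return $0$ if $I=0$ or $M=0$. Otherwise return
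$$
Y=\frac1\pi\binom\alpha k\,W\,T^{-\beta}\omega(G)\prod_{i=1}^k\frac{U_i^\beta}{1-\beta}.
$$
This is an $f$-factory. If $\mu=\delta_0$, it returns $0$ after $k$ inputs. For any other $\mu$ we have $u(1)>0$. Since $u$ is concave and nondecreasing,
$$
u(T)\ge u(1)\min(T,1)\ge u(1)\prod_{i=1}^kU_i\min(X_i,1).
$$
It follows that, when $M>0$,
$$
W\,u(T)^{-\beta}\prod_iU_i^\beta\le u(1)^{-\beta}\prod_i(1+X_i),\qquad\frac1s\le\frac{1+M}{u(1)}.
$$
The first inequality gives $\mathbb E_\mu Y^r\le C\{\mathbb E_\mu(1+X_1)^p\}^k$, and the second gives (3.7). The constants now depend on $u(1)$. This proves (3.6) for $q\le q_k$. $\square$

For $\alpha=1/2$ and $p=r$, this estimator reduces to (1.2).

### 3.3. Inputs in $[0,b]$

Lemma 2.1 needs no unbounded distributions. It therefore also constrains a factory designed for a known bound $b$. Let $\mathcal M_p(B,b)$ be the set of laws in $\mathcal M_p(B)$ supported in $[0,b]$, and define the minimax cost
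$$
\mathcal C(b)=\inf\ \sup_{\mu\in\mathcal M_p(B,b)}\mathbb E_\mu\tau^q.
$$
The infimum is over the $f$-factories on $[0,b]$ that satisfy $\mathbb E_\mu Y^r\le V$ throughout $\mathcal M_p(B,b)$.

**Theorem 3.3.** *Let $f\in C^\infty([0,\infty))$ be nonnegative, of finite order $k\ge0$, and satisfy (3.5). Let $1<r\le p<\infty$ and $q>0$. Suppose that $B>\lambda^p$ for some $\lambda>0$ with $f^{(k+1)}(\lambda)<0$. Then, for every sufficiently large fixed $V$, there are $c,C>0$ such that*
$$
c\,b^{\max(q-q_k,0)}\le\mathcal C(b)\le C\,b^{\max(q-q_k,0)}\qquad\text{for all large }b.
$$

*Proof. Upper bound.* For $k\ge1$, use the construction in the proof of Theorem 3.1, with $\kappa\ge\max(r,q)$. Its bound on $\mathbb E_\mu Y^r$ does not depend on $b$. Inequality (3.7) holds for every $q$, and $M\le b$, so
$$
\mathbb E_\mu\tau^q\le C(1+b)^{\max(q-q_k,0)}.
$$
For $k=0$, take $T=b$, so that $u(T)=m(\mu)$, and return the variable $\widetilde Z$ from that proof. Its $r$th moment is bounded independently of $b$, and $\mathbb E_\mu\tau^q\le C(1+b)^q$.

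*Lower bound.* Apply Lemma 2.1 with $\nu=\delta_\lambda$, with $n_0\le n\le(b-\lambda)/L$, and with $v=\varepsilon n^{1-p}$. For $i\le k$, the $p$th moment of $\nu_{iv}$ is at most
$$
\lambda^p+\frac{kv(\lambda+Ln)^p}{Ln}\le\lambda^p+k\varepsilon(\lambda+L)^p.
$$
This is at most $B$ for a sufficiently small fixed $\varepsilon\le v_0$. Some law in $\mathcal M_p(B,b)$ therefore has $R_n\ge cn^{-k(p-1)}$. By (2.1),
$$
\sup_{\mu\in\mathcal M_p(B,b)}\mathbb P_\mu(\tau>n)\ge c\,V^{-1/(r-1)}n^{-q_k}.
$$
Multiply by $n^q$. Take $n=\lfloor(b-\lambda)/L\rfloor$ if $q>q_k$, and $n=n_0$ otherwise. $\square$

## 4. Discussion

### 4.1. What the order measures

For smooth functions satisfying (3.5), with square-integrable inputs and finite-variance outputs, each additional nonnegative derivative provides exactly two more moments of the running time. The two half-line results of Jacob and Thiery (2015) are the ends of this scale. At order zero no factory exists, and at infinite order the running time can have exponential tails.

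A known bound $b$ on the inputs does not remove the effect. Moments above the critical exponent become finite, but their minimax value grows as a power of $b$.

### 4.2. Remaining questions

The lower bounds do not use (3.5), but the general construction does. We do not know whether $q_k$ is attained when $f^{(k)}$ has zeros, as it does for $1+(x-1)^3$, or when $f^{(k)}$ decays faster than every exponential. Our constructions also leave out the range $r>p$.

For $k\ge2$, the lower bound on the half-line holds outside a meagre set of input laws. We have not determined how well a factory can perform at one prescribed law.

Finally, we have counted inputs rather than arithmetic operations. The factories for $1-e^{-x}$ and for fractional powers are simple to implement. The general construction of Lemma 3.2 has unoptimized constants, and a practical version remains to be found.
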